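# A Short Proof of the (Un)Boundedness Conditions for Minimum-Norm CBF-Safe Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-norm controller of a Control Barrier Function (CBF) can blow up at a boundary point of the safe set where both Lie derivatives of the CBF vanish. Alyaseen, Atanasov, and Cortés gave two linear-algebraic conditions at such a point, one sufficient for unboundedness and one for boundedness. Their result assumes a twice continuously differentiable CBF with compact safe set, dynamics differentiable at the point, and a class-κ function differentiable at zero. This paper gives a short proof under the same assumptions. Since the CBF inequality is unchanged by positive scaling, the definition of the derivative yields one limit formula from which both conditions follow. The formula also shows that the first condition forces blow-up inside the safe set, and that the second gives a single bound on the part of the safe set near the point. Examples explain why neither conclusion follows from behavior along rays alone.

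## I. Introduction

A CBF expresses safety of a control-affine system as one affine inequality on the input at each state. The smallest input satisfying it defines the minimum-norm controller. When this controller is unbounded, so is every controller that satisfies the inequality. The delicate states are those where all coefficients of the inequality vanish, since the norm of the controller then has the form $0/0$. This work revisits the test of [1] for such states and reduces its proof to a first-order expansion.

*Literature Review:* We refer to [2] for an overview of CBFs. Known conditions for regularity of the min-norm controller include relative degree one [3] and strict feasibility [4]. The work [5] treats general optimization-based controllers, and obtains local boundedness when feasible inputs can be chosen locally from a compact set. The test studied here is Theorem V.1 of [1], and the only proof we know of is the one given there. That proof differentiates the numerator and denominator of the controller's norm along a ray. It uses three auxiliary lemmas: one on real sequences, a generalized L'Hôpital rule, and a case analysis for numerators that change sign infinitely often. It also invokes continuous differentiability near the point, which the statement does not assume.

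The ingredients of our argument are standard. The closed form of the controller, and the observation that the rows of the test matrix are gradients, are in [1]. An extended-valued ratio like the one in Lemma III.1 appears in [6, Prop. III.2]. Difference quotients with a varying direction come from variational analysis [7, Chs. 6–7]. Our compactness step is the usual argument behind the derivative criterion for strong metric subregularity [8, Ch. 4]. No result from these works is used in the proofs.

*Statement of Contributions:* We prove both parts of [1, Thm. V.1], under its stated assumptions, from the single limit formula (8). The idea is to divide the numerator and denominator by the ray parameter instead of differentiating them. Derivatives are then needed at one point only, and sign changes of the numerator play no role. A few more lines give blow-up along a curve inside the safe set under the first condition, and a local bound with its exact asymptotic value under the second. We also show that no test based only on the same matrix can decide every case.

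*Notation:* The interior and boundary of a set $\mathcal C$ are $\operatorname{int}(\mathcal C)$ and $\partial\mathcal C$. Norms are Euclidean, gradients are row vectors, and $H_h$ and $J_f$ denote a Hessian and a Jacobian. Differentiability is in the Fréchet sense. An extended class-κ function is a strictly increasing function $\alpha$ on an open interval containing $0$, with $\alpha(0)=0$.

## II. Problem Statement

Let $\mathcal X\subseteq\mathbb R^n$ be open, and let $f$ and the columns $g_1,\dots,g_m$ of $G$ be locally Lipschitz vector fields on $\mathcal X$. The system is
$$\dot x=f(x)+G(x)u,\qquad u\in\mathbb R^m. \tag{1}$$

**Definition II.1** (Control Barrier Function [1], [2]). Let $h:\mathcal X\to\mathbb R$ be $C^1$ and let $\mathcal C\triangleq\{x\in\mathcal X\mid h(x)\ge0\}$. We call $h$ a CBF with associated extended class-κ function $\alpha$ if $\nabla h\neq0$ on $\partial\mathcal C$ and
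$$\nabla h(x)f(x)+\alpha(h(x))+\nabla h(x)G(x)u\ge0 \tag{2}$$
has a solution $u$ at every $x\in\mathcal C$.

The min-norm controller $u^*(x)$ is the solution of (2) of least norm. The rays considered in [1] may be tangent to $\mathcal C$ and lie outside it, where (2) can be infeasible. We therefore define $u^*(x)$ wherever (2) is feasible, and write $\|u^*(x)\|=\infty$ where it is not. This convention has no effect on $\mathcal C$.

The states of interest form the set
$$\mathcal Z\triangleq\{x\in\partial\mathcal C\mid \nabla h(x)f(x)=0,\ \nabla h(x)G(x)=0\}.$$
Fix $\bar x\in\mathcal Z$. When the derivatives below exist, define
$$\beta_f\triangleq H_hf+\big(J_f^T+\alpha'(0)I_n\big)\nabla h^T,\qquad \beta_{g_i}\triangleq H_hg_i+J_{g_i}^T\nabla h^T,$$
with all functions of the state evaluated at $\bar x$. Let $\beta_G\triangleq[\beta_{g_1}\ \cdots\ \beta_{g_m}]$. The test of [1] concerns the linear equation
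$$Av=\begin{bmatrix}c_1\\c_2\\\mathbf 0\end{bmatrix},\qquad A\triangleq\begin{bmatrix}\nabla h(\bar x)\\ \beta_f^T\\ \beta_G^T\end{bmatrix}, \tag{3}$$
where $v\in\mathbb R^n$, $c_1,c_2\in\mathbb R$, and $\mathbf 0\in\mathbb R^m$.

**Problem 1.** Derive the behavior of $\|u^*\|$ near $\bar x$ from the solutions of (3), using derivatives of the data at $\bar x$ only. •

## III. Norm of the Min-Norm Controller: Limitations of the Analysis Along Rays

This section records the norm of $u^*$ and shows, in two examples, what is missed by approaching $\bar x$ along rays only. Write
$$N(x)\triangleq\nabla h(x)f(x)+\alpha(h(x)),\qquad D(x)\triangleq\|\nabla h(x)G(x)\|.$$
For $p\in\mathbb R$ and $q\ge0$, not both zero, let
$$\phi(p,q)\triangleq\begin{cases}\max\{0,-p/q\}, & q>0,\\ 0, & q=0,\ p>0,\\ \infty, & q=0,\ p<0.\end{cases}$$
Note that $\phi(tp,tq)=\phi(p,q)$ for $t>0$. Moreover, $\phi$ is continuous as a map into $[0,\infty]$. This is clear where $q>0$, and $-p/q$ tends to $-\infty$ or $+\infty$ as $(p,q)$ approaches $(p_0,0)$ with $p_0>0$ or $p_0<0$, respectively.

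**Lemma III.1** (Norm of Min-Norm Controller). *If $N(x)=D(x)=0$, then $u^*(x)=0$. Otherwise,*
$$\|u^*(x)\|=\phi(N(x),D(x)). \tag{4}$$

*Proof.* If $N\ge0$, then $u=0$ solves (2). If $N<0$ and $D=0$, there is no solution. If $N<0<D$, the Cauchy–Schwarz inequality gives $\|u\|\ge-N/D$ for every solution, with equality exactly at $u=-(N/D^2)(\nabla hG)^T$. ∎

Both examples use $h(x)=1-\|x\|^2$ on $\mathbb R^2$, $\alpha(r)=r$, and
$$f(x)=\psi(x_2)\,x,\qquad G(x)=\big(h(x)+x_2^4\big)\,x, \tag{5}$$
where $\psi$ is smooth and $\psi(0)=0$. Here $N=h-2\psi(x_2)\|x\|^2$ and $D=2\|x\|^2\,|h+x_2^4|$. In $\mathcal C$, the function $D$ vanishes only at the origin and at $(\pm1,0)$. At these points $N=h\ge0$, so $h$ is a CBF. At $\bar x=(1,0)\in\mathcal Z$,
$$A=\begin{bmatrix}-2&0\\-2&-2\psi'(0)\\4&0\end{bmatrix}. \tag{6}$$

**Example III.2** (Rays That Miss the Safe Set). Take $\psi(s)=s$. The solutions of (3) with $c_2<0$ are $v=(0,v_2)$ with $v_2>0$, and they have $c_1=0$. For each of them, $h(\bar x+tv)=-t^2v_2^2<0$ when $t>0$. Blow-up along these rays thus concerns only states outside $\mathcal C$. •

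**Example III.3** (Bounded Along Rays but Not Locally Bounded). Take $\psi(s)=s^2$. If $v_1<0$, then $N(\bar x+tv)=-2v_1t+O(t^2)>0$, so $u^*(\bar x+tv)=0$ for small $t>0$. If $v=(0,\pm1)$, then
$$|u^*(\bar x+tv)|=\frac{3+2t^2}{2(1-t^4)}\to\frac32.$$
Hence $u^*$ stays bounded along every inward or tangent ray. On the unit circle, however, $|u^*(x)|=1/x_2^2$ for $x_2\ne0$, which is unbounded near $\bar x$. •

Neither example contradicts [1, Thm. V.1]. They show that conclusions about $\mathcal C$ require the direction of approach to vary, which the proof below allows.

## IV. (Un)Boundedness Conditions From a Single Limit

We now state the main result. The first assertion in each item is the conclusion of [1, Thm. V.1], and the second is a strengthening.

**Theorem IV.1** ((Un)Boundedness of Min-Norm Controller). *Let $h\in C^2$ be a CBF with $\mathcal C$ compact. Suppose that $\alpha$ is differentiable at $0$ and that $f$ and $G$ are differentiable at $\bar x\in\mathcal Z$.*

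*(i) If $v$ solves (3) with $c_1\ge0$ and $c_2<0$, then $\|u^*(\bar x+tv)\|\to\infty$ as $t\to0^+$. The same holds along the curve*
$$\gamma_v(t)\triangleq\bar x+tv+t^{3/2}\nabla h(\bar x)^T,$$
*which has initial velocity $v$ and lies in $\operatorname{int}(\mathcal C)$ for small $t>0$.*

*(ii) If (3) has no solution $v\ne0$ with $c_1\ge0$ and $c_2\le0$, then $\|u^*(\bar x+tv)\|$ has a finite limit as $t\to0^+$ for every inward or tangent direction, that is, every $v\neq0$ with $\nabla h(\bar x)v\ge0$. Moreover, $u^*$ is bounded on $\mathcal C\cap\mathcal N$ for some neighborhood $\mathcal N$ of $\bar x$.*

*Proof.* We compute one limit and then evaluate it under each hypothesis. The column vector $F\triangleq(h,\,N,\,\nabla hg_1,\dots,\nabla hg_m)$ vanishes at $\bar x$. By the product and chain rules, it is differentiable at $\bar x$ with Jacobian $A$. Hence, for any $v\in\mathbb R^n$,
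$$\frac{F(\bar x+tw)}{t}\to Av\qquad\text{as } t\to0^+,\ w\to v. \tag{7}$$
In particular, $(N/t,D/t)$, evaluated at $\bar x+tw$, tends to $(\beta_f^Tv,\|\beta_G^Tv\|)$. If this pair is not $(0,0)$, then (4) eventually applies, and the scale invariance and continuity of $\phi$ give
$$\|u^*(\bar x+tw)\|=\phi\Big(\frac Nt,\frac Dt\Big)\ \to\ \phi\big(\beta_f^Tv,\|\beta_G^Tv\|\big)\triangleq L(v). \tag{8}$$

(i) Here $L(v)=\phi(c_2,0)=\infty$. Taking $w=v$ in (8) gives blow-up along the ray, and taking $w=v+\sqrt t\,\nabla h(\bar x)^T$ gives it along $\gamma_v$. Since $h\in C^2$, $\nabla h(\bar x)v\ge0$, and $\nabla h(\bar x)\ne0$, we have for small $t>0$
$$h(\gamma_v(t))=t\,\nabla h(\bar x)v+t^{3/2}\|\nabla h(\bar x)\|^2+O(t^2)>0. \tag{9}$$

(ii) Let $v\ne0$ satisfy $\nabla h(\bar x)v\ge0$. The hypothesis says that $\beta_G^Tv\ne\mathbf 0$ or $\beta_f^Tv>0$. In either case $L(v)$ is defined and finite, so (8) with $w=v$ gives the first assertion.

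For the second, take any sequence $x_k\to\bar x$ in $\mathcal C\setminus\{\bar x\}$ and write $x_k=\bar x+t_kw_k$ with $t_k>0$ and $\|w_k\|=1$. Along a subsequence, $w_k$ converges to a unit vector $v$, and (7) gives $\nabla h(\bar x)v=\lim h(x_k)/t_k\ge0$. By (8), $\|u^*(x_k)\|\to L(v)<\infty$ along this subsequence. Thus $\|u^*\|$ cannot tend to infinity along any such sequence. As $u^*(\bar x)=0$, the claim follows. ∎

The same formula identifies the control effort needed near $\bar x$.

**Corollary IV.2** (Exact Asymptotic Bound). *Under the assumptions of Theorem IV.1 and the condition in (ii),*
$$\limsup_{x\to\bar x,\ x\in\mathcal C}\|u^*(x)\|=\max\{L(v)\mid \|v\|=1,\ \nabla h(\bar x)v\ge0\}.$$

*Proof.* The function $L$ is finite and continuous on this compact hemisphere, so the maximum exists. The subsequence argument in (ii) gives "$\le$". For a maximizer $v$, the curve $\gamma_v$ lies in $\mathcal C$ for small $t$ by (9), and $\|u^*(\gamma_v(t))\|\to L(v)$ by (8). This gives "$\ge$". ∎

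The local bound also yields the global statement [1, Cor. V.2]. We make explicit the assumption on interior points, which [1, Lemma IV.2] addresses through the choice of $\alpha$.

**Corollary IV.3** (Boundedness on $\mathcal C$). *Let $h\in C^2$ be a CBF with $\mathcal C$ compact and $\alpha$ continuous, and suppose $N$ and $D$ have no common zero in $\operatorname{int}(\mathcal C)$. If the assumptions of Theorem IV.1 and the condition in (ii) hold at every $\bar x\in\mathcal Z$, then $u^*$ is bounded on $\mathcal C$.*

*Proof.* At $x\in\mathcal C\setminus\mathcal Z$ we have $(N(x),D(x))\ne(0,0)$, so $\|u^*\|$ is continuous at $x$ by (4). It is finite at $x$ because $h$ is a CBF, and hence bounded nearby. Theorem IV.1(ii) gives a local bound in $\mathcal C$ at each point of $\mathcal Z$. Finitely many of these neighborhoods cover $\mathcal C$. ∎

We return to the examples. In Example III.2, Theorem IV.1(i) shows that $u^*$ blows up along $(1-2t^{3/2},\,t)$, which lies inside the unit disk for small $t>0$.

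For an instance of (ii), consider the double integrator $f=(x_2,0)$, $G=(0,1)$ of [1, Ex. III.4], with the same $h$, $\alpha$, and $\bar x$. Here $Av=-2(v_1,\,v_1+v_2,\,v_2)$, so the condition in (ii) holds and $L(v)=\phi(-v_1-v_2,|v_2|)$. For $v_1\le0$ this is at most $1$, with equality at $v=(0,1)$. The upper limit of $|u^*|$ at $\bar x$ within $\mathcal C$ is therefore exactly $1$.

**Remark IV.4** (The Matrix $A$ Cannot Decide Every Case). When neither condition of Theorem IV.1 holds, there is a nonzero $v$ with $\nabla h(\bar x)v\ge0$ at which $L$ is undefined. This gap does not come from the method of proof. By (6), the choices $\psi(s)=0$ and $\psi(s)=s^2$ in (5) give the same matrix $A$. For the first, $N=h$, so $u^*=0$ on all of $\mathcal C$. For the second, $u^*$ is unbounded in $\mathcal C$ near $\bar x$ by Example III.3. •

## V. Conclusions

We have derived both (un)boundedness conditions of [1], under their stated assumptions, from the scale invariance of the CBF inequality and one first-order expansion. Letting the direction of approach vary in that expansion turns the statements about rays into statements about the safe set, and gives the exact asymptotic bound when the boundedness condition holds. A test covering all remaining cases would need information beyond the matrix $A$, such as higher derivatives of the data.

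## References

[1] M. Alyaseen, N. Atanasov, and J. Cortés. Continuity and boundedness of minimum-norm CBF-safe controllers. arXiv:2306.07398, 2023. Result numbers refer to this version.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada. Control barrier functions: theory and applications. In *European Control Conference*, pages 3420–3431, 2019.

[3] X. Xu, P. Tabuada, J. W. Grizzle, and A. D. Ames. Robustness of control barrier functions for safety critical control. *IFAC-PapersOnLine*, 48(27):54–61, 2015.

[4] R. Konda, A. D. Ames, and S. Coogan. Characterizing safety: minimal control barrier functions from scalar comparison systems. *IEEE Control Systems Letters*, 5(2):523–528, 2021.

[5] P. Mestres, A. Allibhoy, and J. Cortés. Regularity properties of optimization-based controllers. arXiv:2311.13167, 2023.

[6] R. Lin, F. Pasqualetti, and M. Egerstedt. On the degree of safety: beyond safe or unsafe with control barrier functions. arXiv:2609.03319, 2026.

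[7] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[8] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings: A View from Variational Analysis*. Springer, 2nd edition, 2014.
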